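\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\spn}{\operatorname{span}}

\title{Tightness of adaptive directional Haar framelets\\
on bounded domains by pointwise summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Zhuang showed that every hierarchical partition of a compact set
$K\subseteq\R^d$ generates a Haar-type tight frame for $L_2(K)$, with one
framelet for each pair of sibling blocks. We give a short proof of their
theorem in its full generality. At a fixed point, the terms of one level of the
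frame expansion add up to a difference of two block averages, so the expansion
telescopes. No matrices, orthogonality relations or subspace decompositions are
needed.

\medskip\noindent
\textbf{Keywords} Haar tight framelets $\cdot$ hierarchical partitions $\cdot$
bounded domains $\cdot$ block averages $\cdot$ digraph signals
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

Much of applied harmonic analysis relies on translations and dilations, which a
graph or an irregular domain does not offer. Haar-type systems are useful on
such domains because they ask only for a nested sequence of partitions. Recall
that a countable family $X$ in a Hilbert space $\mathcal H$ is a
\emph{tight frame} (always with bound $1$ in this paper) if
\[
\|f\|^2=\sum_{h\in X}|\la f,h\ra|^2\qquad\forall f\in\mathcal H.
\]
Haar's orthonormal basis \cite{Haar} compares the two halves of each dyadic
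interval. To detect more directions in images, Li, Chan, Shen, Hsu and Tseng
\cite{DHF} compared all six pairs of quarters of a dyadic square, and Han, Li
and Zhuang \cite{HLZ} extended this to every dimension. Xiao and Zhuang
\cite[Theorem~1]{XZ} then proved that suitably weighted pairwise comparisons
give a tight frame for an arbitrary hierarchical partition of a compact set,
and they used it to represent signals on digraphs. Their result is
Theorem~\ref{thm:main} below.

The proof in \cite{XZ} has four parts. First, a matrix $A$ of size
$(\binom m2+1)\times m$, attached to a block with $m$ children, is shown to
satisfy $A^\top A=I$. Second, the framelets of the block are shown to be a tight
frame for their span. Third, this span is identified as the orthogonal
complement of the constants among the functions that are constant on each
child. Fourth, $L_2(K)$ is decomposed into these subspaces and the local
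identities are added up.

Later work generalizes this scheme. Li, Feng and Zhuang
\cite[Lemma~1 and Theorem~1]{LFZ} allow other matrices, and express local
tightness and the splitting of subspaces as matrix conditions. For finite trees,
conditions of this kind appear in \cite[Theorem~1]{PEGFAN} and
\cite[Theorem~1]{ZZ}; see \cite{FZ} for a recent application. To recover
Theorem~\ref{thm:main} from such a criterion, one must still verify the
conditions for the matrix of pairwise differences. The shortest earlier
arguments known to us are the two proofs of \cite[Theorem~1]{HLZ}, which concern
dyadic cubes. One fixes a vertex of the cube and checks the filter bank
equations in three cases, and the other expands a sum of squares. Both then rely
on the general theory of framelet filter banks to pass to $L_2$.

We follow a more direct route, guided by two questions:
\begin{enumerate}
\item[1)] What does one framelet contribute to the expansion of $f$ at a point $x$?
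\item[2)] What is the sum of these contributions over one level?
\end{enumerate}
Suppose that $x$ lies in the child $B_k$ of a block $B$, and write $f_B$ for the
average of $f$ over $B$. The framelet that compares $B_k$ with a sibling
$B_\ell$ contributes $\frac{|B_\ell|}{|B|}(f_{B_k}-f_{B_\ell})$. The sum over
the siblings is $f_{B_k}-f_B$. Hence the partial sums of the expansion are block
averages of $f$, and these converge to $f$.

The strategy of recognizing partial sums as averages goes back to Haar
\cite{Haar}. It is standard for orthonormal Haar systems; see
\cite[(6)]{GSU} for dyadic cubes and \cite{GS} for unbalanced partitions. Our
contribution is the observation that, for the redundant system of \cite{XZ},
this identification follows directly from the definition and replaces all four
parts of the original proof. The only approximation result that we quote is the
density of the continuous functions in $L_p$.

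Section~\ref{sec:main} contains the theorem, its proof and some consequences.
Section~\ref{sec:example} works through an example, and
Section~\ref{sec:remarks} collects a few remarks. The classical fact that block
averages converge is proved in Section~\ref{sec:proofs}.

\section{Haar tight framelets on bounded domains}
\label{sec:main}

Let $K\subseteq\R^d$ be compact with Lebesgue measure $|K|>0$. Functions may be
complex-valued, $\la f,g\ra:=\int_K f\overline g$, and $\chi_B$ is the
characteristic function of $B$. Following \cite{XZ}, a
\emph{hierarchical partition} of $K$ is a sequence $\{\cB_j\}_{j\in\N_0}$ of
finite collections of measurable subsets of $K$, called \emph{blocks}, with
three properties.
\begin{itemize}
\item[a)] \emph{Root property}: $\cB_0=\{K\}$. For each $j$, the blocks in
$\cB_j$ have positive measure, cover $K$, and overlap only in null sets.
\item[b)] \emph{Nested property}: each $B\in\cB_j$ is the union of distinct
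blocks $B_1,\ldots,B_{c_B}\in\cB_{j+1}$, its \emph{children}, where $c_B\ge1$.
\item[c)] \emph{Density property}: $\delta_j:=\max_{B\in\cB_j}\diam B\to0$ as
$j\to\infty$.
\end{itemize}

For $f\in L_1(K)$, define the block averages
\[
f_B:=\frac1{|B|}\int_B f,\qquad E_jf:=\sum_{B\in\cB_j}f_B\chi_B.
\]
For the children of a block $B$, put $b_\ell:=|B_\ell|/|B|$. Additivity of the
integral gives
\begin{equation}\label{eq:add}
\sum_{\ell=1}^{c_B}b_\ell=1,\qquad \sum_{\ell=1}^{c_B}b_\ell f_{B_\ell}=f_B.
\end{equation}
The next lemma is classical and does not involve the framelets. Its proof is in
Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:avg}
If $1\le p<\infty$ and $f\in L_p(K)$, then $\|f-E_jf\|_p\to0$ as $j\to\infty$.
\end{lemma}

We can now state and prove the theorem.

\begin{theorem}[Xiao and Zhuang \cite{XZ}]\label{thm:main}
Let $\{\cB_j\}_{j\in\N_0}$ be a hierarchical partition of a compact set
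$K\subseteq\R^d$ with $|K|>0$. Let $X$ consist of $\varphi_0:=\chi_K/\sqrt{|K|}$
and the framelets
\begin{equation}\label{eq:psi}
\psi_{j,B}^{(k,\ell)}:=\sqrt{b_\ell}\,\frac{\chi_{B_k}}{\sqrt{|B_k|}}
-\sqrt{b_k}\,\frac{\chi_{B_\ell}}{\sqrt{|B_\ell|}},
\qquad j\in\N_0,\quad B\in\cB_j,\quad 1\le k<\ell\le c_B.
\end{equation}
Then $X$ is a tight frame for $L_2(K)$.
\end{theorem}

We write $\Psi_j$ for the finite family of framelets of level $j$, and
$X_J:=\{\varphi_0\}\cup\Psi_0\cup\cdots\cup\Psi_{J-1}$.

\begin{proof}
Let $f\in L_2(K)$ and $j\in\N_0$. Almost every $x\in K$ lies in exactly one block
of each level. Fix such an $x$, let $B\in\cB_j$ be the block containing it, and
let $B_k$ be the child of $B$ containing it.
\begin{enumerate}
\item[1)] \emph{One framelet.} The members of $\Psi_j$ that do not vanish at $x$
are those that pair $B_k$ with a sibling $B_\ell$, one for each $\ell\ne k$. By
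\eqref{eq:psi}, such a framelet is
\[
\psi=\pm\sqrt{\frac{|B_k||B_\ell|}{|B|}}
\left(\frac{\chi_{B_k}}{|B_k|}-\frac{\chi_{B_\ell}}{|B_\ell|}\right).
\]
For either sign,
\[
\la f,\psi\ra\,\psi(x)
=\frac{|B_k||B_\ell|}{|B|}\,(f_{B_k}-f_{B_\ell})\,\frac1{|B_k|}
=b_\ell\,(f_{B_k}-f_{B_\ell}).
\]

\item[2)] \emph{One level.} Sum over $\ell$, including the zero term $\ell=k$.
By \eqref{eq:add},
\begin{equation}\label{eq:level}
\sum_{\psi\in\Psi_j}\la f,\psi\ra\,\psi(x)
=\sum_{\ell=1}^{c_B}b_\ell\,(f_{B_k}-f_{B_\ell})
=f_{B_k}-f_B=E_{j+1}f(x)-E_jf(x).
\end{equation}

\item[3)] \emph{All levels.} Since $\la f,\varphi_0\ra\varphi_0=E_0f$, adding
\eqref{eq:level} over $0\le j<J$ gives
\begin{equation}\label{eq:partial}
\sum_{h\in X_J}\la f,h\ra\,h=E_Jf\qquad\text{almost everywhere.}
\end{equation}
Take the inner product with $f$ and let $J\to\infty$. By Lemma~\ref{lem:avg},
\[
\sum_{h\in X}|\la f,h\ra|^2=\lim_{J\to\infty}\la E_Jf,f\ra=\|f\|_2^2.\qedhere
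\]
\end{enumerate}
\end{proof}

Formula \eqref{eq:partial} uses only properties a) and b) up to level $J$. It
therefore contains the finite version of the theorem, which is also due to
\cite{XZ}.

\begin{corollary}\label{cor:cut}
For each $J\in\N_0$, the system $X_J$ is a tight frame for
$\cV_J:=\spn\{\chi_B:B\in\cB_J\}$.
\end{corollary}

\begin{proof}
Properties a) and b) give $X_J\subseteq\cV_J$. If $f\in\cV_J$, then $E_Jf=f$,
and we take the inner product of \eqref{eq:partial} with $f$.
\end{proof}

This is the case needed for digraphs. In \cite[Section~3]{XZ}, each vertex $v$
is assigned a block $B_v\in\cB_J$ of a partition of $[0,1]^2$, and a signal is
identified with $\sum_v f(v)\chi_{B_v}\in\cV_J$. Corollary~\ref{cor:cut} applies
to this function. A framelet that vanishes almost everywhere on every $B_v$ has
coefficient zero and may be omitted.

The same proof gives convergence of the expansion outside $L_2$.

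\begin{corollary}\label{cor:Lp}
If $1\le p<\infty$ and $f\in L_p(K)$, then $\sum_{h\in X_J}\la f,h\ra h\to f$ in
$L_p(K)$ as $J\to\infty$.
\end{corollary}

\begin{proof}
Every $h\in X$ is bounded, and the derivation of \eqref{eq:partial} needs only
$f\in L_1(K)$. Now apply Lemma~\ref{lem:avg}.
\end{proof}

\section{An illustrative example}
\label{sec:example}

Split $K=[0,1]$ into $B_1=[0,\frac12)$, $B_2=[\frac12,\frac34)$ and
$B_3=[\frac34,1]$, so that $(b_1,b_2,b_3)=(\frac12,\frac14,\frac14)$. The
framelets of level $0$ are
\[
\psi^{(1,2)}=\frac{\chi_{B_1}-2\chi_{B_2}}{\sqrt2},\qquad
\psi^{(1,3)}=\frac{\chi_{B_1}-2\chi_{B_3}}{\sqrt2},\qquad
\psi^{(2,3)}=\chi_{B_2}-\chi_{B_3}.
\]
They are linearly dependent, and no two of them are orthogonal. Let $f$ have
averages $8,4,0$ on $B_1,B_2,B_3$, so that $f_K=5$. The last three columns below
list the values of $\la f,h\ra h$.
\[
\begin{array}{c|c|rrr}
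h & \la f,h\ra & B_1 & B_2 & B_3\\ \hline
\varphi_0    & 5       & 5 & 5  & 5\\
\psi^{(1,2)} & \sqrt2  & 1 & -2 & 0\\
\psi^{(1,3)} & 2\sqrt2 & 2 & 0  & -4\\
\psi^{(2,3)} & 1       & 0 & 1  & -1\\ \hline
\text{sum}   &         & 8 & 4  & 0
\end{array}
\]
The proof of Theorem~\ref{thm:main} reads this table one column at a time. On
$B_2$, the two siblings contribute $\frac12(4-8)=-2$ and $\frac14(4-0)=1$, which
moves the value from $f_K=5$ to $f_{B_2}=4$. The squared coefficients add up to
$25+2+8+1=36$, and $\la E_1f,f\ra=\frac12\cdot8^2+\frac14\cdot4^2=36$.

\section{Final remarks}
\label{sec:remarks}

\begin{itemize}
\item[1)] The sum-of-squares computation in \cite{HLZ} is the equal-weight case
of Lagrange's identity
\[
\sum_{k<\ell}b_kb_\ell\,|f_{B_k}-f_{B_\ell}|^2=\sum_k b_k|f_{B_k}|^2-|f_B|^2,
\]
and one could also build a proof of Theorem~\ref{thm:main} on this identity.
Fixing $x$ replaces the quadratic sum over pairs by the linear sum over one index
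in \eqref{eq:level}, so there are no cross terms to collect. Lagrange's identity
is then a consequence: multiply \eqref{eq:level} by $\overline{f(x)}$ and average
over $B$.

\item[2)] By \eqref{eq:psi}, $\|\psi_{j,B}^{(k,\ell)}\|_2^2=b_k+b_\ell$, which
equals $1$ exactly when $c_B=2$. A tight frame is an orthonormal basis if and
only if all its members have norm $1$. Thus $X$ is an orthonormal basis if and
only if no block has more than two children. The sufficiency is
\cite[Corollary~2]{XZ}.

\item[3)] The geometry of $K$ and property c) enter only through
Lemma~\ref{lem:avg}. The proof therefore applies on any finite measure space to
partitions satisfying a) and b) for which $E_jf\to f$ for all $f\in L_2$. An
extension of this kind is anticipated in \cite[Section~5]{XZ}.

\item[4)] Step 1) uses the particular form \eqref{eq:psi}. For framelets built
from other matrices, one can turn to the criteria of \cite{LFZ,PEGFAN,ZZ}.
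\end{itemize}

\section{Proofs}
\label{sec:proofs}

It remains to give the standard argument for Lemma~\ref{lem:avg}. We use the fact
that $C(K)$ is dense in $L_p(K)$ for $1\le p<\infty$. This follows, by extending
$f$ by zero and restricting the approximants to $K$, from the density of the
compactly supported continuous functions in $L_p(\R^d)$
\cite[Theorem~3.14]{Rudin}.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
H\"older's inequality gives $|B|\,|f_B|^p\le\int_B|f|^p$, and summing over
$B\in\cB_j$ gives $\|E_jf\|_p\le\|f\|_p$. For $g\in C(K)$, uniform continuity and
property c) give
\[
\|g-E_jg\|_{L_\infty(K)}
\le\sup\{|g(x)-g(y)|: x,y\in K,\ |x-y|\le\delta_j\}\longrightarrow0.
\]
Since $f-E_jf=(f-g)+(g-E_jg)+E_j(g-f)$ and $|K|<\infty$, we obtain
\[
\limsup_{j\to\infty}\|f-E_jf\|_p\le2\|f-g\|_p.
\]
The right-hand side can be made arbitrarily small by the choice of $g$.
\end{proof}

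\end{document}
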